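# Generic Strong Duality with Small Scenario Bundles for Risk-Neutral Bi-level Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Scenario decomposition bounds a stochastic program from below by small subproblems that are coupled through linear prices. For bi-level stochastic linear programs with random lower-level right-hand side, nonconvexity leaves a duality gap. We show that, if the leader's feasible set is a polytope, small weighted and possibly overlapping bundles of scenarios close this gap for generic leader costs. For a distribution with bounded support and bounded density, a finite bundle size suffices whenever the global minimizer is unique and has quadratic growth, which is the case for almost every cost vector. For an arbitrary distribution with $N$ scenarios, size $O(\log^3N)$ suffices for all cost vectors in a given ball except a prescribed fraction. The constant is polynomial in the dimensions, the reciprocal of that fraction, and the ratio of a Lipschitz-type constant to the radius. For the same cost vectors, a randomized cutting plane method certifies global optimality up to $\epsilon$. The expected number of small subproblems that it solves exactly is polynomial in $N$ and $\log(1/\epsilon)$.

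**Keywords** Bi-level stochastic linear programming · Scenario decomposition · Strong duality · Global optimality conditions · Quadratic growth

**Mathematics Subject Classification** 90C15 · 90C26 · 90C46 · 91A65

## 1 Introduction

This paper concerns global optimality in bi-level linear programs whose leader decides before a random lower-level right-hand side is revealed. Burtscheidt, Claus and Dempe [3] proved that the leader's expected cost is continuously differentiable if the randomness has a density. Claus [5] showed that the gradient is Lipschitz continuous if density and support are bounded, and obtained a second-order sufficient optimality condition. As the model is nonconvex, that condition only certifies local optimality.

The usual source of global bounds is dual decomposition [4]. It gives each scenario its own copy of the leader's decision and prices the disagreement linearly. The bound improves if scenarios are combined into bundles. This idea goes back to Birge [2] and was developed in [7, 16], while [15] optimizes the choice of bundles. Worst-case guarantees for cutting planes that involve few scenarios are given in [6]. The remaining gap is closed by branching [4], or asymptotically by cuts whose subproblems incorporate the earlier cuts [11]. For nonconvex models with continuous decisions, we know of no general result that makes the bundle bound exact before a bundle contains all scenarios.

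We prove three results.

1. Under the assumptions of [5], on a polytope, the second-order condition at a unique global minimizer makes the bound exact for some finite bundle size, although there is a continuum of scenarios.
2. For any distribution with $N$ scenarios, bundles of size polylogarithmic in $N$ are exact for most cost vectors of the leader.
3. For these cost vectors, the problem can be solved to certified accuracy $\epsilon$ through polynomially many subproblems of that size, with logarithmic dependence on $\epsilon$ and no branching outside the subproblems.

The first result plays the role for scenario decomposition that Nie's finite convergence theorem [13] plays for Lasserre's hierarchy. The other two are in the spirit of smoothed analysis [17], with only the leader's cost vector perturbed. Our bundles carry weights and may overlap. We draw them by importance sampling, following the sensitivity method of Langberg and Schulman [12]. The main work is to bound the sensitivities for a nonconvex sum and, in the continuous case, to confine each bundle to a bounded number of length scales.

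Section 2 fixes the notation, and Sect. 3 states the results together with examples that delimit them. Section 4 compares the cost of a scenario with its linearization, and Sect. 5 provides the sampling tools. The duality theorems are proved in Sect. 6. Section 7 treats the cutting plane method, and Sect. 8 lists open questions.

## 2 Model and Notation

Let $A\in\mathbb R^{s\times m}$, $T\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$ and $d,q\in\mathbb R^m$. On the cone $P:=\{t\in\mathbb R^s:\exists y: Ay\le t\}$, set

$$\varphi(t):=\min_y\Big\{q^\top y:\ y\in\operatorname*{Argmin}_{y'}\{d^\top y':Ay'\le t\}\Big\},\qquad f(x,z):=c^\top x+\varphi(Tx+z).$$

Throughout, we assume that

- $\varphi$ is finite at some point,
- $X=\{x:Bx\le b\}$ is a nonempty polytope given by $m_0$ inequalities,
- $\mu$ is a Borel probability measure on $\mathbb R^s$ with bounded support, and
- $X\subseteq F_Z:=\{x:Tx+z\in P\ \ \forall z\in\operatorname{supp}\mu\}$.

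For a finite measure $\nu$ on $\operatorname{supp}\mu$, write $Q_\nu(x):=\int f(x,z)\,\nu(dz)$, and let $Q:=Q_\mu$. The risk-neutral problem is

$$v:=\min\{Q(x):x\in X\}.\tag{1}$$

Norms are Euclidean, and $\log$ is the natural logarithm. We recall [5, Theorems 3.1 and 7.1].

**Theorem 2.1** *Let $\mu$ have a bounded density and let $X\subseteq\operatorname{int}F_Z$. Then $\nabla Q$ is Lipschitz continuous on $\operatorname{int}F_Z$. If $\bar x$ is a KKT point of (1) and every matrix in Clarke's generalized Hessian $\partial^2Q(\bar x)$ is positive definite on the critical cone, then $Q(x)\ge Q(\bar x)+\kappa_0\|x-\bar x\|^2$ for some $\kappa_0>0$ and all $x\in X$ near $\bar x$.*

We need a variant of the conic structure found in [5, Theorem 4.1]. A *base matrix* is a regular $s\times s$ submatrix of $(A,-A,I_s)$. Let $a_1,\dots,a_l$ be unit normals of the distinct hyperplanes that occur as kernels of rows of inverse base matrices. Each such hyperplane is spanned by columns of $(A,I_s)$, so $l\le2^{m+s}$. A *sign class* is a maximal subset of $\mathbb R^s$ on which the signs of all $a_j^\top t$ are constant.

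**Lemma 2.1** *The function $\varphi$ is finite and linear on the closure of every sign class that meets $P$. Moreover, $\varphi=\varphi_1-\varphi_2$ on $P$ with convex Lipschitz functions $\varphi_1,\varphi_2:\mathbb R^s\to\mathbb R$.*

*Proof* This is the classical exact penalty argument (cf. [1] and [18, Lemma 6]). As $\varphi$ is finite somewhere, every $y$ with $Ay\le0$ satisfies $d^\top y\ge0$, and also $q^\top y\ge0$ if $d^\top y=0$. The cone of these $y$ is finitely generated, so $(\varrho d+q)^\top y\ge0$ on it for large $\varrho$. Enlarge $\varrho$ until each of the finitely many bases with nonnegative reduced costs for $\varrho d+q$ also has nonnegative reduced costs for $d$.

For $t\in P$, some such basis is feasible. Its basic solution is optimal for both cost vectors and hence attains $\varphi(t)$. The basis stays feasible on the closure of the sign class of $t$, which proves the first claim. Furthermore,

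$$\varphi(t)=\min_{Ay\le t}(\varrho d+q)^\top y-\min_{Ay\le t}\varrho d^\top y .$$

By duality, both terms are maxima of finitely many linear functions of $t$. □

Fix any such pair $\varphi_1,\varphi_2$. Let $L$ bound, for all $z$, the sum of the Lipschitz constants of $x\mapsto\varphi_1(Tx+z)$ and $x\mapsto\varphi_2(Tx+z)$.

**Definition 2.1** A *$k$-bundle* is a nonzero finite measure concentrated on at most $k$ points of $\operatorname{supp}\mu$. A *$k$-decomposition* is a random pair $(\nu,\lambda)$, where $\nu$ is a $k$-bundle of mass one and $\lambda\in\mathbb R^n$ is integrable, such that $\mathbb E\nu=\mu$ and $\mathbb E\lambda=0$. Its *subproblems* are

$$\min\{Q_\nu(x)+\lambda^\top x:x\in X\}.\tag{2}$$

The decomposition is *exact* if the expected optimal value of (2) equals $v$.

Each subproblem is a deterministic bi-level linear program with $k$ copies of the follower. For every $x\in X$ we have $\mathbb E[Q_\nu(x)+\lambda^\top x]=Q(x)$. Hence the expected optimal value of (2) is at most $Q(x)$, with equality if and only if $x$ solves (2) almost surely. In particular, every global minimizer of (1) solves almost every subproblem of an exact decomposition. Conversely, we obtain a sufficient condition for global optimality.

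**Lemma 2.2** *Let $(\nu_j,\lambda_j)$ be countably many random pairs of a $k$-bundle and a vector with $\sum_j\mathbb E\nu_j=\mu$, $\sum_j\mathbb E\|\lambda_j\|<\infty$ and $\sum_j\mathbb E\lambda_j=0$. If $\bar x\in X$ almost surely solves (2) for every pair, then $\bar x$ solves (1) and an exact $k$-decomposition exists.*

*Proof* The expected masses of the $\nu_j$ sum to one. Choose the index $j$ and the outcome jointly, with density equal to the mass of $\nu_j$, and divide $(\nu_j,\lambda_j)$ by this mass. The result is a $k$-decomposition whose subproblems are solved by $\bar x$. □

## 3 Main Results

We begin with an example showing that small bundles are not always enough.

**Example 3.1** Let $X=[0,1]$, $c=0$, $d=(1,1)^\top$ and $q=(1,-2)^\top$. The follower's constraints are $y_1\ge x-z_1$, $y_1\ge-z_3$, $y_2\ge x-z_2$ and $y_2\ge-z_4$. With $\zeta:=(z_1-z_3,z_2-z_4)$ and up to a term independent of $x$,

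$$f(x,z)=(x-\zeta_1)_+-2(x-\zeta_2)_+ .$$

Let $\zeta$ lie in the wedge $0<\zeta_1\le1$, $4\zeta_1\le\zeta_2\le5\zeta_1$. The right-hand side then vanishes for $x\le\zeta_1$ and is negative for $x>9\zeta_1$.

Suppose that $0$ solves (1) and that $(\nu,\lambda)$ is an exact $k$-decomposition. As $Q_\nu$ is constant near $0$, we have $\lambda\ge0$ and thus $\lambda=0$ almost surely. If $\nu$ has an atom with $\zeta_1=t<1/9$, it must have another with $\zeta_1\in(t,9t]$. Otherwise $Q_\nu(x)<Q_\nu(0)$ for $x$ slightly above $9t$. Therefore

$$k\ge\log_9(1/\zeta_1)\quad\mu\text{-almost surely}.$$

In (a) and (b) below, $(z_3,z_4)$ is uniform on a square and independent of $\zeta$. In (c) it is zero.

(a) Let $\zeta$ be uniform on the wedge. The density of $\mu$ is bounded, and $Q(x)-Q(0)\ge x^3/3-x^3/24$. The minimizer is unique, but no finite $k$ is exact.

(b) Let $\zeta$ have density $1/\zeta_1$ on the wedge. Now $Q(x)-Q(0)\ge x^2/4$, and again no finite $k$ is exact.

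(c) Let $\zeta=(2^{-i},2^{2-i})$ with probability $p_i$ proportional to $4^{-i}$, $i=1,\dots,N$. For $x\in(2^{-i},2^{1-i}]$, the scenarios up to $i$ contribute nonnegative terms to $Q(x)-Q(0)$. The remaining ones, if any, contribute at least $x(p_{i+1}/2-\sum_{j\ge i+2}p_j)\ge0$. Thus $0$ is optimal, and exactness requires $k\ge N/4$.

Cases (a) and (b) show that neither the growth condition nor the bound on the density can be dropped from our first result.

**Theorem 3.1** *Let $\mu$ have a bounded density, and suppose that $\bar x\in X$ and $\kappa_0>0$ satisfy*

$$Q(x)\ge Q(\bar x)+\kappa_0\|x-\bar x\|^2\quad\forall x\in X.\tag{3}$$

*Then an exact $k$-decomposition exists for some finite $k$, which depends on the data.*

*Condition (3) holds if $\bar x$ is the only global minimizer and satisfies the hypotheses of Theorem 2.1. With the other data fixed, it also holds at some $\bar x$ for almost every $c\in\mathbb R^n$.*

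Next, let $\mu$ consist of arbitrary scenarios $z^1,\dots,z^N$ with probabilities $p_i>0$, and set $f_i:=f(\cdot,z^i)$. Cover $X$ by finitely many polytopes in $X$, called cells, on each of which all $f_i$ are affine. Let $\mathcal V$ be the set of their vertices. By Lemma 2.1, the hyperplanes $a_j^\top(Tx+z^i)=0$ provide such cells, so we may assume

$$\log|\mathcal V|\le n\log(2^{m+s}N+m_0).$$

Example 3.1(c) shows that some cost vectors have to be excluded. For $\sigma>0$ and $\delta\in(0,1)$, define

$$\Lambda:=\max\Big\{1,\frac{nL}{\sigma}\Big\},\quad S:=\frac{2\Lambda}{\delta}\Big(1+\Big\lceil\log_2\frac{2N}{\delta}\Big\rceil\Big),\quad k:=1+\big\lceil200S^2\log(80S|\mathcal V|)\big\rceil.\tag{4}$$

**Theorem 3.2** *For every distribution with $N$ scenarios, every ball of radius $\sigma$ in $\mathbb R^n$ has a subset $\mathcal G$ of relative volume at least $1-\delta$ with the following property. For each $c\in\mathcal G$, problem (1) has an exact $k$-decomposition with $k$ given by (4) and with at most $N+n$ subproblems.*

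Thus $k$ is polynomial in $n$, $m$, $s$, $\log m_0$, $L/\sigma$, $1/\delta$ and $\log N$. With the other quantities fixed, $k=O(\log^3N)$, uniformly in the scenarios and their probabilities.

The decomposition in Theorem 3.2 depends on the solution. The next result shows that suitable bundles can be found without knowing it. Let $K\ge1$ bound $\|c\|+L$, $\|x\|$ and all $|f_i(x)|$ for $x\in X$.

**Theorem 3.3** *Let $c\in\mathcal G$ and $\epsilon\in(0,1]$. The randomized method of Sect. 7 almost surely returns a point $\hat x\in X$ and a valid lower bound $\underline v\le v$ with $Q(\hat x)-\underline v\le\epsilon$. In expectation, it requires the exact solution of*

$$O\big(N^2n^2\log^2(NSK/\epsilon)\big)$$

*subproblems (2), each with at most $k$ scenarios, where $k$ is given by (4). The expected number of further linear programs and real arithmetic operations is polynomial in the dimensions, $N$, $k$ and $\log(K/\epsilon)$.*

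**Remark 3.1** Theorem 3.3 counts subproblems and is not a polynomial bound on the running time. Bi-level linear programs are NP-hard already for one scenario and $n=1$ [18], and $L$ can be exponential in the encoding length. On the other hand, the proofs of Theorems 3.2 and 3.3 only use that the $f_i$ are piecewise affine differences of convex Lipschitz functions. They apply to every weighted sum of this kind.

The bundle size in Theorem 3.2 cannot be bounded in terms of $n$, $L/\sigma$ and $\delta$ alone.

**Example 3.2** Let $X=[0,1]$, $N=2^J$, $p_i=1/N$ and $f_i(x)=cx+|x-i/N|-\phi(x)$, where $\phi$ interpolates $x^2/4$ linearly between the multiples of $1/N$. This is realized by a follower with two epigraph variables and $N+2$ constraints, and we can take $L=3/2$ and $|\mathcal V|=N+1$. As $N\to\infty$, $Q$ converges uniformly to $\frac34x^2+(c-1)x+\frac12$. For large $N$ and every $c\in[0,\frac12]$, some grid point $\bar x\in[\frac14,\frac34]$ is therefore optimal.

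Let $(\nu,\lambda)$ be an exact $k$-decomposition, and set $u_j:=2^j\nu\{i:|i/N-\bar x|<2^{-j}\}$ for $2\le j\le J$. Then $\mathbb Eu_j\le2$. The inequality $Q_\nu(\bar x+2^{-j})+Q_\nu(\bar x-2^{-j})\ge2Q_\nu(\bar x)$ gives $u_j\ge\frac14$. Hence $u_{j+6}=64u_j\ge16$, unless an atom has a distance in $[2^{-j-6},2^{-j})$ from $\bar x$. This excludes at most $6k$ of the indices $j=2,\dots,J-6$. So $16(J-7-6k)\le2(J-7)$, and $k\ge(\log_2N-7)/7$.

## 4 On the Deviation of a Scenario from Its Linearization

The prices $\lambda$ can move affine functions between bundles at no cost. What matters is therefore how far each scenario is from being affine, compared with the growth of $Q$.

We first work in the setting of Theorem 3.1 and assume (3). Put $Y:=X-\bar x$. After rescaling $x$ and the objective, $Y$ lies in the unit ball and $2L\le1$. Consider the numbers

$$|a_j^\top(T\bar x+z)|/(1+\|T\|),\qquad j=1,\dots,l.$$

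Let $r_1(z)$ be the smallest of them, capped at $1$. Let $r_2(z)$ be the second smallest, with $r_2=\infty$ if $l=1$. The $a_j$ are pairwise linearly independent, and $\mu$ has bounded density and bounded support. Hence there is an $\alpha\ge1$ with

$$\mu\{r_1\le r\}\le\alpha r\quad(r>0),\qquad\mu\{r_1\le r,\ r_2\le r'\}\le\alpha rr'\quad(0<r,r'<1).\tag{5}$$

We discard the null set $\{r_1=0\}$ and define, for $h\in Y$ and finite measures $\xi$,

$$\beta_z(h):=f(\bar x+h,z)-f(\bar x,z)-\nabla_xf(\bar x,z)^\top h,\qquad\beta[\xi]:=\int\beta_z\,\xi(dz).$$

With $g:=\int\nabla_xf(\bar x,z)\,\mu(dz)$, we have $Q(\bar x+h)-Q(\bar x)=g^\top h+\beta[\mu](h)$.

**Lemma 4.1** *The following statements hold.*

1. *Each $\beta_z$ is $1$-Lipschitz and vanishes for $\|h\|\le r_1(z)$.*
2. *If $r<r_2(z)$, then on $\{h\in Y:\|h\|\le r\}$ the function $\beta_z$ is convex and nonnegative, or it is nonpositive.*
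3. *We have $g^\top h\ge0$ on $Y$. There are $\kappa\in(0,1]$, $\tau\in(0,1)$ and $C>0$ such that $\omega(h):=\min\{\tau,C\|h\|\}\,g^\top h$ satisfies*

$$\omega(h)+\beta[\mu](h)\ge\kappa\|h\|^2\quad\forall h\in Y.\tag{6}$$

*Proof* For $\|h\|\le r_1(z)$, the point $T(\bar x+h)+z$ stays in one sign class. Together with $2L\le1$, this gives the first claim. For $\|h\|<r_2(z)$, at most one sign changes. As $\varphi$ is continuous, $\beta_z$ is then a multiple of the positive part of an affine function, which gives the second claim.

By (5), $|\beta[\mu](h)|\le\alpha\|h\|^2$. Applying (3) along the segment from $0$ to $h$ shows $g^\top h\ge0$. Moreover,

$$\tau g^\top h+\beta[\mu](h)\ge\big(\tau\kappa_0-(1-\tau)\alpha\big)\|h\|^2\ge\tfrac12\kappa_0\|h\|^2$$

for $\tau$ close to $1$.

Let $h_0$ be the projection of $h$ onto $\{h'\in Y:g^\top h'=0\}$. This polytope contains $0$, so $\|h_0\|\le\|h\|$. Hoffman's error bound [10] gives $\|h-h_0\|\le Hg^\top h$ with $H>0$ independent of $h$. By the first claim, (5) and (3),

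$$\beta[\mu](h)\ge\kappa_0\|h_0\|^2-\alpha\|h\|\,\|h-h_0\|\ge\kappa_0\|h\|^2-(2\kappa_0+\alpha)H\|h\|\,g^\top h .$$

Thus (6) holds with $C=(2\kappa_0+\alpha)H$ and $\kappa=\min\{1,\kappa_0/2\}$. □

We now turn to the setting of Theorem 3.2. Here nothing like (5) is available, since the kinks of the $f_i$ may cluster arbitrarily. Instead, we show that for most $c$ the growth of $Q$ dominates the nonlinearity of any given scenario. The proof is a shifting argument, related to the Alexandrov–Bakelman–Pucci estimate and to Ta-Shma's proof of the isolation lemma [19].

**Lemma 4.2** *Fix $i$, a number $M\ge\Lambda$ and a ball of radius $\sigma$. For all $c$ in an open subset of relative volume at least $1-\Lambda/M$, problem (1) has a unique solution $\bar x$, and there is an affine function $\ell_i$ with $\|\nabla\ell_i\|\le\|c\|+L$ and*

$$|f_i(x)-\ell_i(x)|\le M\,(Q(x)-v)\quad\forall x\in X.$$

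*Proof* The function $Q_0(x):=Q(x)-c^\top x$ does not depend on $c$. Let $\psi_e(x):=\varphi_e(Tx+z^i)$ for $e=1,2$. For each $y\in\mathcal V$, fix subgradients $\xi_y^e\in\partial\psi_e(y)$, and put

$$\xi_y:=\xi_y^1+\xi_y^2,\qquad D^e_y(x):=\psi_e(x)-\psi_e(y)-(\xi^e_y)^\top(x-y)\ge0.$$

For $c'\in\mathbb R^n$, consider

$$R_{c'}(x):=Q_0(x)+c'^\top x-\big(\psi_1(x)+\psi_2(x)\big)/M .$$

Let $\mathcal C_y$ be the set of $c'$ for which $y$ is the unique minimizer of $R_{c'}$ on $\mathcal V$. These sets are open and cover $\mathbb R^n$ up to finitely many hyperplanes. Since $R_{c'}$ is concave on each cell, $y$ is even the unique minimizer on $X$ for $c'\in\mathcal C_y$.

For $c'\in\mathcal C_y$ and the cost vector $c:=c'-\xi_y/M$, we have

$$Q(x)-Q(y)=R_{c'}(x)-R_{c'}(y)+\big(D_y^1(x)+D_y^2(x)\big)/M .$$

So $y$ is the unique solution of (1), and $D^1_y+D^2_y\le M(Q-v)$ on $X$. The function

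$$\ell_i(x):=f_i(y)+(c+\xi_y^1-\xi_y^2)^\top(x-y)$$

satisfies $f_i-\ell_i=D_y^1-D_y^2$ and hence has the required properties.

As $c$ determines $y$, the translates $\mathcal C_y-\xi_y/M$ are pairwise disjoint. The map $c'\mapsto c$ therefore preserves volume, and it moves no point by more than $L/M$. It sends the concentric ball of radius $\sigma-L/M$, up to a null set, into the given ball. The image has relative volume $(1-L/(M\sigma))^n\ge1-\Lambda/M$. □

**Corollary 4.1** *Every ball of radius $\sigma$ has a subset $\mathcal G$ of relative volume at least $1-\delta$ such that, for each $c\in\mathcal G$, there are affine functions $\ell_i^*$ with $\|\nabla\ell_i^*\|\le\|c\|+L$ and numbers $M_i^*\in[1,NS]$ satisfying*

$$|f_i-\ell_i^*|\le M_i^*(Q-v)\ \text{ on }X\quad(i=1,\dots,N),\qquad\sum_{i=1}^Np_iM_i^*\le S.\tag{7}$$

*Proof* Let $c$ be uniform on the ball and $J:=\lceil\log_2(2N/\delta)\rceil$. Denote by $\mathcal G_{ij}$ the set from Lemma 4.2 for $M=2^j\Lambda$. With probability at least $1-N2^{-J}\ge1-\delta/2$, we have $c\in\mathcal G_{iJ}$ for all $i$.

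Let $M_i^*:=2^j\Lambda$ for the least $j\in\{0,\dots,J\}$ with $c\in\mathcal G_{ij}$, taking $j=J$ if there is none. Then $\mathbb P[M_i^*>2^j\Lambda]\le2^{-j}$, so

$$\mathbb EM_i^*\le\Lambda+\sum_{j=0}^{J-1}2^j\Lambda\,2^{-j}=(J+1)\Lambda .$$

By Markov's inequality, $\sum_ip_iM_i^*\le S$ with probability at least $1-\delta/2$. Finally, $2^J\Lambda\le4N\Lambda/\delta\le NS$. □

## 5 Properties of Unbiased Sparsification

An independent sample has the right mean, but it is accurate only with high probability. Exactness requires almost every bundle to be accurate. One additional atom reconciles the two requirements.

We use Hoeffding's inequality [9]: the mean of $k$ independent variables with values in $[-1,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-kt^2/2}$.

**Lemma 5.1** *Let $\pi$ be a probability measure, $\mathcal U$ a nonempty finite family of measurable functions with values in $[-1,1]$, and $\eta\in(0,1]$. If $k-1\ge8\eta^{-2}\log(8|\mathcal U|/\eta)$, there is a random probability measure $\tilde\pi$ on at most $k$ points such that $\mathbb E\tilde\pi=\pi$ and, almost surely,*

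$$\Big|\int u\,d\tilde\pi-\int u\,d\pi\Big|\le\eta\quad\forall u\in\mathcal U.$$

*Proof* Let $\hat\pi$ be the empirical measure of $k-1$ independent draws from $\pi$. Call it good if it integrates every $u\in\mathcal U$ with error at most $\eta/2$, and bad otherwise. It is bad with some probability $p\le\eta/4$. If $p=0$, take $\tilde\pi=\hat\pi$.

Otherwise, draw $\hat\pi$ conditionally on being good, and draw a point $z'$ from the probability measure $\mathbb E[\hat\pi\mid\text{bad}]$. Let $\tilde\pi$ be $(1-p)\hat\pi$ plus an atom of mass $p$ at $z'$. Its mean is $\pi$, and its errors are at most $\eta/2+2p\le\eta$. □

Since $\mathbb E\tilde\pi=\pi$, the atoms of $\tilde\pi$ almost surely lie in any prescribed set of full $\pi$-measure. The next lemma refers to the setting of Lemma 4.1.

**Lemma 5.2** *For $\eta\in(0,1]$ and $R>1$, there is a number $k(\eta,R)$ with the following property. Let $0<r\le1$, and let $\xi\le\mu$ be a measure concentrated on $\{r/R<r_1\le r\}$. Then there is a random measure $\tilde\xi$ on at most $k(\eta,R)$ points, with the same mass as $\xi$, such that $\mathbb E\tilde\xi=\xi$ and, almost surely,*

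$$\big|\beta[\tilde\xi](h)-\beta[\xi](h)\big|\le\eta\|h\|^2\quad\forall h\in Y,\ \|h\|\le r.$$

*Proof* Both terms vanish for $\|h\|\le r/R$. On the set $Y':=\{h\in Y:r/R\le\|h\|\le r\}$, the functions $h\mapsto\beta_z(h)/\|h\|$ are bounded by $1$ and are $2R/r$-Lipschitz. Put $\eta':=\eta/(10\alpha)$, and choose an $\eta'r/R$-net of $Y'$ with at most $(1+2R/\eta')^n$ points. Let $\mathcal U$ consist of the zero function and the functions $z\mapsto\beta_z(h)/\|h\|$ with $h$ in the net.

Split $\xi$ over the shells $\{2^{-i-1}r<r_1\le2^{-i}r\}$, $0\le i\le\log_2R$. Apply Lemma 5.1 with accuracy $\eta'$ to each nonzero part after normalizing it, restore the masses, and add the results. The number of atoms is bounded independently of $r$ and $\xi$.

For $h\in Y'$, a shell contributes an error of at most $5\eta'\|h\|$ times its mass. It contributes nothing unless it lies in $\{r_1\le2\|h\|\}$. By (5), the total error is at most $10\alpha\eta'\|h\|^2$. □

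## 6 Proof of the Duality Theorems

The discrete case follows quickly from these preparations.

*Proof (Proof of Theorem 3.2)* Let $c$ belong to the set $\mathcal G$ of Corollary 4.1, and let $\bar x$ solve (1). Set $S':=\sum_ip_iM_i^*$ and $\pi_i:=p_iM_i^*/S'$. For $y\in\mathcal V$, (7) allows us to write

$$f_i(y)-\ell_i^*(y)=u_y(i)\,M_i^*\,(Q(y)-v)\quad\text{with }|u_y(i)|\le1.$$

Apply Lemma 5.1 to $\pi$ and $\{u_y:y\in\mathcal V\}$ with $\eta=1/S$. The weights $w_i:=S'\tilde\pi_i/M_i^*$ define a random $k$-bundle $\nu$ with $\mathbb Ew_i=p_i$. Consider

$$\tilde Q:=\sum_iw_if_i+\sum_i(p_i-w_i)\ell_i^*=Q+\sum_i(w_i-p_i)(f_i-\ell_i^*).\tag{8}$$

For $y\in\mathcal V$, we obtain

$$\tilde Q(y)=Q(y)+S'(Q(y)-v)\sum_i(\tilde\pi_i-\pi_i)u_y(i)\ge v .$$

As $\tilde Q$ is affine on each cell, $\tilde Q\ge v$ on $X$. By (7), $\tilde Q(\bar x)=v$. Thus $\bar x$ solves (2) for the price $\lambda:=\sum_i(p_i-w_i)\nabla\ell_i^*$, which has mean zero.

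The pair $(w,\lambda)$ takes finitely many values. By Carathéodory's theorem, $(p,0)\in\mathbb R^{N+n}$ is a positive combination of at most $N+n$ of them. Lemma 2.2 completes the proof. □

For a continuous distribution, $r_1$ takes values at infinitely many scales, and a finite bundle can represent only finitely many of them. We therefore cut $\mu$ into pieces by a partition of unity that varies slowly in $\log r_1$. The errors caused by cutting are absorbed by a small reserve of scenarios whose only nearby kink is convex.

*Proof (Proof of Theorem 3.1)* Assume (3) and use the notation of Lemma 4.1. Throughout, $h\in Y$. Set

$$r_0:=\frac{\kappa}{4\alpha},\qquad\varepsilon:=\frac{\kappa}{6\alpha},\qquad\eta:=\frac{\varepsilon\kappa}{8},\qquad W:=\frac\alpha\eta .$$

Choose $\rho>0$ with $8\alpha\rho\le\kappa r_0$ and $3C\rho\le1-\tau$, and let $\rho_j:=\rho e^{-jW}$ for $j\ge0$. Then $\rho\le r_0$, $\rho_j\le2^{-j}\rho$ and $\alpha e^{-W}\le\eta$.

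*Step 1: The reserve.* Let $\gamma$ be the restriction of $\mu$ to those $z$ with $r_2(z)>r_0$ for which $\beta_z$ is convex and nonnegative on $\{h\in Y:\|h\|\le r_0\}$. On this set of $h$, the other scenarios with $r_2>r_0$ have $\beta_z\le0$. By (5), those with $r_2\le r_0$ contribute at most $\alpha r_0\|h\|^2$ to $\beta[\mu](h)$. Hence (6) gives

$$\omega(h)+\beta[\gamma](h)\ge\tfrac34\kappa\|h\|^2\quad\text{for }\|h\|\le r_0 .$$

For $j\ge1$, let $\gamma_j$ be the restriction of $\gamma$ to $\{\rho_{j+2}<r_1\le\rho_{j-1}\}$. Obtain $\tilde\gamma_j$ from Lemma 5.2 with $r=\rho_{j-1}$ and $R=e^{3W}$, and put

$$U_j(h):=C\rho_{j-1}\,g^\top h+\beta[\tilde\gamma_j](h).$$

This function is convex and nonnegative for $\|h\|\le r_0$, and $U_j(0)=0$.

If $\rho_{j+1}\le\|h\|\le\rho_{j-1}$, replacing $\gamma$ by $\gamma_j$ costs at most $\alpha\rho_{j+2}\|h\|\le\eta\|h\|^2$. Replacing $\gamma_j$ by $\tilde\gamma_j$ costs at most another $\eta\|h\|^2$. So $U_j(h)\ge\frac14\kappa\|h\|^2$ on this range. Convexity along rays extends the estimate to

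$$\varepsilon U_j(h)\ge2\eta\|h\|\min\{\|h\|,\rho_{j-1}\}\quad\text{for }\rho_{j+1}\le\|h\|\le r_0.\tag{9}$$

*Step 2: The remainder.* Since $\sum_j\gamma_j\le3\mu$, the measure $\mu^\circ:=\mu-\varepsilon\sum_{j\ge1}\gamma_j$ satisfies $\mu/2\le\mu^\circ\le\mu$. By (5) and (6),

$$\omega(h)+\beta[\mu^\circ](h)\ge(\kappa-3\varepsilon\alpha)\|h\|^2=\tfrac12\kappa\|h\|^2.\tag{10}$$

For $j\ge2$, let $\chi_j(r):=(1-|\log(r/\rho_j)|/W)_+$. Define $\chi_1$ by the same formula for $r\le\rho_1$, and by $\chi_1=1$ on $[\rho_1,1]$. These functions sum to one on $(0,1]$ and are $1/W$-Lipschitz in $\log r$. Let $\xi_j:=\chi_j(r_1)\mu^\circ$. From (5) we obtain

$$\int\big(\log(r/r_1)\big)_+\,d\mu=\int_0^r\mu\{r_1\le t\}\,\frac{dt}t\le\alpha r .$$

Since $|\beta_z(h)|\le\|h\|$ and $\beta_z(h)=0$ for $r_1(z)\ge\|h\|$, it follows that

$$\big|\beta[\xi_j](h)-\chi_j(\|h\|)\,\beta[\mu^\circ](h)\big|\le\eta\|h\|^2\quad(h\ne0).\tag{11}$$

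For $j\ge2$ we have $\chi_j(r)\le(\log(\rho_{j-1}/r))_+/W$, so the mass of $\xi_j$ is at most $\eta\rho_{j-1}$.

Obtain $\tilde\xi_j$ from Lemma 5.2, with $(r,R)=(\rho_{j-1},e^{2W})$ for $j\ge2$ and $(r,R)=(1,1/\rho_2)$ for $j=1$. Let $\tau_j:=C\rho_{j-1}$ for $j\ge2$, and determine $\tau_1$ by

$$\sum_{j\ge1}(\tau_j+\varepsilon C\rho_{j-1})=1.\tag{12}$$

Then $\tau_1\ge1-3C\rho\ge\tau$. Put $V_j(h):=\tau_jg^\top h+\beta[\tilde\xi_j](h)$. Suppose that $h\ne0$, and that $j=1$ or $\|h\|\le\rho_{j-1}$. Then $\tau_jg^\top h\ge\omega(h)\ge0$, and (10), (11) and Lemma 5.2 yield

$$V_j(h)\ge\big(\tfrac12\kappa\,\chi_j(\|h\|)-2\eta\big)\|h\|^2.\tag{13}$$

*Step 3: Nonnegativity near $\bar x$.* We claim that $\Phi_j:=V_j+\varepsilon U_j$ is nonnegative for $\|h\|\le r_0$ and all $j\ge1$.

- If $\|h\|\le\rho_{j+1}$, then $\beta[\tilde\xi_j](h)=0$, and the other terms are nonnegative.
- If $\rho_{j+1}\le\|h\|\le\rho_{j-1}$, add (9) and (13).
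- If $\rho_{j-1}\le\|h\|\le r_0$ and $j\ge2$, the bound on the mass of $\xi_j$ gives $V_j(h)\ge-\eta\rho_{j-1}\|h\|$. Add (9).
- If $\rho_0\le\|h\|\le r_0$ and $j=1$, then $V_1(h)\ge\frac14\kappa\|h\|^2$ by (13), and $U_1(h)\ge0$.

*Step 4: Nonnegativity far from $\bar x$.* Let $\|h\|\ge r_0$. For $j\ge2$, the measure $\xi_j+\varepsilon\gamma_j\le\mu$ is concentrated on $\{r_1\le\rho_{j-1}\}$. Sparsification preserves its mass, so

$$\Phi_j(h)\ge-\alpha\rho_{j-1}\|h\|\ge-2^{1-j}\alpha\rho\|h\|.$$

On the other hand, $\gamma_1$ has mass at most $\alpha\rho$, and (13) gives

$$\Phi_1(h)\ge\big(\tfrac14\kappa r_0-\alpha\rho\big)\|h\|\ge\alpha\rho\|h\|.$$

Together with Step 3, this shows that $\Phi_j+2^{1-j}\Phi_1\ge0$ on all of $Y$ for every $j\ge2$.

*Step 5: The bundles.* For $j\ge2$, let

$$\nu_j:=\tilde\xi_j+\varepsilon\tilde\gamma_j+2^{1-j}(\tilde\xi_1+\varepsilon\tilde\gamma_1).$$

These measures are nonzero because $\xi_1\neq0$, and $\sum_{j\ge2}\mathbb E\nu_j=\mu$. Each has at most

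$$k(\eta,e^{2W})+2k(\eta,e^{3W})+k(\eta,1/\rho_2)$$

atoms, a number independent of $j$. By (12), we can write $\Phi_j(h)+2^{1-j}\Phi_1(h)=t_jg^\top h+\beta[\nu_j](h)$ with $t_j\ge0$ and $\sum_{j\ge2}t_j=1$. Set

$$\lambda_j:=t_jg-\int\nabla_xf(\bar x,z)\,\nu_j(dz).$$

Then $\sum_j\mathbb E\|\lambda_j\|<\infty$ and $\sum_j\mathbb E\lambda_j=0$, while

$$Q_{\nu_j}(\bar x+h)-Q_{\nu_j}(\bar x)+\lambda_j^\top h=t_jg^\top h+\beta[\nu_j](h)\ge0\quad\forall h\in Y.$$

Lemma 2.2 provides an exact decomposition.

*Step 6: Validity of (3).* At a unique global minimizer, the local growth from Theorem 2.1 extends to the compact set $X$ after decreasing $\kappa_0$.

For the last claim, view $v$ as a function of $c$. It is finite and concave, so by Alexandrov's theorem [14, Theorem 13.51] it has a second-order expansion at almost every $c$. Fix such a $c$ and a minimizer $\bar x$, which then equals $\nabla v(c)$. There is an $H>0$ with $v(c+u)\ge v(c)+u^\top\bar x-H\|u\|^2$ for all small $u$. For $x\in X$, this gives

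$$Q(x)\ge v(c+u)-u^\top x\ge Q(\bar x)-u^\top(x-\bar x)-H\|u\|^2 .$$

Take $u=-t(x-\bar x)$ with a small $t\in(0,1/(2H)]$ that does not depend on $x$. This yields (3) with $\kappa_0=t/2$. □

**Remark 6.1** Independently sampled bundles cannot replace this construction. In the setting of Theorem 3.1, suppose that $\bar x\in\operatorname{int}X$ and that an exact decomposition uses the empirical measure of independent draws $Z_1,\dots,Z_k$ from $\mu$. Then $\lambda=-\nabla Q_\nu(\bar x)$, so $\sum_i\beta_{Z_i}\ge0$ on $Y$ almost surely. Letting all draws approach the same point $z\in\operatorname{supp}\mu$ with $r_1(z)>0$ shows that $\beta_z\ge0$. As $g=0$, single scenarios are then already exact.

## 7 A Cutting Plane Method

We return to distributions with $N$ scenarios. The method maintains the best known point $\hat x\in X$ and a linear master problem

$$\min_{x,\theta}\Big\{\sum_ip_i\theta_i:\ x\in X,\ \theta\in[-K,K]^N,\ (x,\theta)\text{ satisfies all cuts found so far}\Big\}.$$

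Given weights $w\ge0$ with at most $k$ nonzero entries and an affine function $\ell$, one subproblem yields the cut

$$\sum_iw_i\theta_i+\ell(x)\ge\min_{x'\in X}\Big\{\sum_iw_if_i(x')+\ell(x')\Big\}.\tag{14}$$

Every point $(x,f_1(x),\dots,f_N(x))$ with $x\in X$ satisfies (14). The master value is therefore a lower bound for $v$, whether or not $c\in\mathcal G$. We let each subproblem return its lexicographically smallest minimizer, which belongs to $\mathcal V$.

The data in (7) are unknown. However, once $v$ is replaced by a target level, the conditions in (7) become linear inequalities in these data, so they can be learned from violations. Call a tuple $(\ell_i,M_i)_{i=1}^N$ of affine functions and numbers a *model*, and identify it with its coefficient vector in $\mathbb R^{N(n+2)}$. A model is *admissible* if

$$M_i\ge1,\quad\|\nabla\ell_i\|\le2K\quad(i=1,\dots,N),\qquad\sum_ip_iM_i\le5S .$$

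We use the standard volume bound for the central cut ellipsoid method (cf. [8, Chapter 3]). Started from a ball of radius $R$ in $\mathbb R^D$, the method admits at most $2D(D+1)\log(R/r)$ cuts that all retain a fixed ball of radius $r$ inside the initial one.

The method starts from any $\hat x\in X$ and proceeds in phases. At the start of a phase, let $\underline v$ be the master value and $\Gamma:=Q(\hat x)-\underline v$. Stop if $\Gamma\le\epsilon$. Otherwise, set $t:=\underline v+\Gamma/4$ and $\eta:=1/(20S)$. Initialize an ellipsoid $\mathcal E_1$ of models and an ellipsoid $\mathcal E_2$ of pairs $(x,\theta)$, both as balls of radius $R:=10N^2SK^2$ around the origin. Then repeat the following round.

1. If the current master value is at least $t-\Gamma/8$, end the phase.
2. Cut $\mathcal E_1$ with violated admissibility constraints until its center $(\ell_i,M_i)_i$ is admissible. Cut $\mathcal E_2$ with the master objective until its center $(x,\theta)$ satisfies $\sum_ip_i\theta_i\le t-\Gamma/16$.
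3. Set $S':=\sum_ip_iM_i$, $\pi_i:=p_iM_i/S'$ and $e_i:=(\theta_i-\ell_i(x))/M_i$. Let $\hat\pi$ be the empirical measure of $k-1$ independent draws from $\pi$. Let $\tilde\pi$ be $(1-\eta)\hat\pi$ plus an atom of mass $\eta$ at an index minimizing $e_i$. Redraw until $\sum_i\tilde\pi_ie_i\le\sum_i\pi_ie_i$.
4. With $w_i:=S'\tilde\pi_i/M_i$, compute the minimizer $y$ of $\tilde Q:=\sum_iw_if_i+\sum_i(p_i-w_i)\ell_i$ on $X$. Add the cut (14) to the master problem, and evaluate all $f_i(y)$.
5. Carry out the first of the following cases that applies, if any.
   - (a) If $Q(y)<t+\Gamma/4$, set $\hat x:=y$ and end the phase.
   - (b) If the model violates one of the inequalities
   $$|f_i(y)-\ell_i(y)|\le M_i(Q(y)-t),\qquad i=1,\dots,N,\tag{15}$$
   cut $\mathcal E_1$ with it.
   - (c) If $\tilde Q(y)\ge t$, cut $\mathcal E_2$ with the new inequality (14), translated to pass through the center.

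*Proof (Proof of Theorem 3.3)* Each completed phase multiplies the gap by at most $7/8$, and the initial gap is at most $2K$. Hence there are $O(\log(2K/\epsilon))$ phases. We fix one of them and put $r:=\epsilon/(300SK)$.

*Each round reaches (a), (b) or (c) with probability at least $1/2$.* Markov's inequality, applied to the nonnegative numbers $e_i-\min_je_j$, shows that a draw in Step 3 is accepted with probability at least $\eta$. Let $\mathcal V'$ be the set of all $y\in\mathcal V$ that satisfy $Q(y)>t$ and (15) for the current model. For $y\in\mathcal V'$, define

$$u_y(i):=\frac{f_i(y)-\ell_i(y)}{M_i(Q(y)-t)}\in[-1,1].$$

By Hoeffding's inequality and (4), $\hat\pi$ integrates all these functions with error at most $2\eta$, except with probability $2|\mathcal V|e^{-2(k-1)\eta^2}\le\eta/2$. The accepted draw thus has this property with probability at least $1/2$. In that event, the errors of $\tilde\pi$ are at most $4\eta\le1/S'$. The identity (8), applied to the current model, then gives $\tilde Q\ge t$ on $\mathcal V'$. So (c) applies unless (a) or (b) does.

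*There are few cuts of $\mathcal E_1$.* Consider the ball of radius $r$ around the model $(\ell_i^*,2M_i^*+2)_i$ from Corollary 4.1. By (7), $\ell_i^*$ agrees with $f_i$ at a solution of (1), so its constant term is at most $2K^2$ in modulus. Consequently, this ball lies in the initial one, and it consists of admissible models.

In case (b) we have $Q(y)-t\ge\Gamma/4$, and hence $Q(y)-v\le Q(y)-\underline v\le2(Q(y)-t)$. Every model $(\ell_i,M_i)_i$ in the ball therefore satisfies

$$|f_i(y)-\ell_i(y)|\le2M_i^*(Q(y)-t)+2Kr\le(2M_i^*+1)(Q(y)-t)\le M_i(Q(y)-t).$$

Thus all cuts of $\mathcal E_1$ retain the ball, and there are $O(N^2n^2\log(R/r))$ of them.

*There are few cuts of $\mathcal E_2$.* In case (c), the right-hand side of (14) is at least $t$. By Steps 2 and 3, its left-hand side at the center $(x,\theta)$ equals

$$\sum_ip_i\theta_i+S'\sum_i(\tilde\pi_i-\pi_i)e_i\le t-\Gamma/16 .$$

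As $\sum_iw_i\le5S$, the normal vector of this cut has norm at most $17SK$.

Suppose that the master value is still below $t-\Gamma/8$, and let $(x^\circ,\theta^\circ)$ solve the current master problem. This point satisfies every cut applied to $\mathcal E_2$ so far, including those from Step 2, with slack at least $\Gamma/16$. Since $17SKr<\Gamma/16$, all these cuts retain the ball of radius $r$ around $(x^\circ,\theta^\circ)$, which lies in the initial ball. Hence the phase ends after at most $O((N+n)^2\log(R/r))$ cuts of $\mathcal E_2$.

Altogether, a phase has $O(N^2n^2\log(NSK/\epsilon))$ rounds in expectation. Apart from the ellipsoid updates, a round requires one subproblem, one master problem, $2N$ linear programs for the values $f_i(y)$, and an expected number of at most $20S$ draws of $\hat\pi$. □

## 8 Conclusions

For bounded densities with bounded support, quadratic growth at the global minimizer has a consequence beyond local optimality: the minimizer can be certified by deterministic bi-level programs with a bounded number of scenarios each. For arbitrary finite distributions and most leader costs, polylogarithmically many scenarios per subproblem suffice, and a cutting plane method finds suitable bundles.

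Several questions remain open. The optimal dependence on $N$ in Theorem 3.2 lies between $\log N$ and $\log^3N$. The follower in Example 3.2 grows with $N$, and we do not know whether a fixed follower admits a bundle size independent of $N$ for most costs. Our bundles overlap, so the results do not cover partitions of the scenario set. Finally, the proofs rely on the continuity of $f$ and do not apply to followers with integer variables.
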